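# Sufficient Sample Size: Variance of the Likelihood versus Slope of the Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two notions of a sufficient sample size are compared. One requires a small variance $D(k)$ of the test log-likelihood over training samples of size $k$. The other requires a small expected gain $M(k)$ from one more object. For Bayesian linear and Gaussian process regression with signal-to-noise ratio at most $\kappa$, it is proved that
$$M(k)\le D(k)\le\bigl(1+c\kappa\log(2+\min\{k,\kappa\})\bigr)M(k)$$
for every dimension, feature distribution and sample size. The upper bound is attained, up to the absolute constant $c$, for every pair $(k,\kappa)$. For every continuous kernel on a compact space, $D(k)/M(k)\to1$. The ratio is also determined asymptotically when the true parameters are held fixed.

**Keywords and phrases:** *Sufficient sample size, Learning curve, Bayesian linear regression, Gaussian processes, Variance inequalities*

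## 1. INTRODUCTION

The quality of a trained model changes when the sample is redrawn, and it changes when the sample is enlarged. Each effect gives a rule for deciding that enough data have been collected.

In [1], Kiselev and Grabovoy call a sample size *D-sufficient* if, from that size on, the variance of the likelihood is small. They call it *M-sufficient* if the increment of the mean likelihood is small. The two rules are introduced as separate heuristics with separately chosen thresholds. Existence is proved only for the second, under assumptions on the moments of the estimate.

This work asks whether the two rules are really different. In other words, does the scatter of the test error at one sample size determine the value of the next object? In a fixed dimension $n$, classical $\chi^2$ asymptotics suggest that both quantities behave like $n/(2k^2)$. That argument gives nothing for a finite sample, for more features than objects, or for a nonparametric model.

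Mean learning curves of Gaussian process regression are bounded and approximated in [2, 3]. The rank-one recursion used below is standard in that literature. The closest earlier work is that of Malzahn and Opper [4], who approximate both learning curves and their sample fluctuations by methods of statistical mechanics. In [5], the slope of a learning curve, multiplied by $k^2$, is interpreted as a heat capacity. In this language our result is a fluctuation–dissipation relation.

Rigorous results on fluctuations of the test error include central limit theorems for dimension proportional to sample size [6] and dimension-free deviation bounds [7, 8]. They assume independence or concentration of the features, and the deviation bounds control fluctuations only from above. Here the variance is determined from both sides, and the features are only assumed to be bounded. A one-sided inequality of similar form is known for the missing mass of a discrete distribution [9].

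The proofs use the add-one-point form of the Efron–Stein inequality [10] and the trace method for sums of random matrices [11, 12]. They also use the observation, made for Poisson processes in [13], that decreasing functionals satisfy a logarithmic Sobolev inequality.

## 2. PROBLEM STATEMENT

Let $x_1,x_2,\ldots$ be i.i.d. feature vectors in $\mathbb R^n$ or $\ell_2$, with $\|x_i\|^2\le\rho$ and $C=\mathbb E\,x_ix_i^\top\ne0$. The targets are
$$y_i=w^\top x_i+\sigma\xi_i,\qquad\sigma>0.$$
The coordinates of $w$ and the variables $\xi_i$ are independent standard normal variables, independent of the features. Another prior covariance can be absorbed into the features. In $\ell_2$ this is Gaussian process regression with the bounded kernel $x^\top x'$. The number $\kappa=\rho/\sigma^2$ bounds the signal-to-noise ratio.

Let $X_k$ and $\mathbf y_k$ be the feature matrix and the target vector of the first $k$ objects. The posterior covariance and mean are
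$$\Sigma_k=(I+\sigma^{-2}X_k^\top X_k)^{-1},\qquad \hat w_k=\sigma^{-2}\Sigma_kX_k^\top\mathbf y_k .$$
The log-likelihood of $\hat w_k$, averaged over a new object, equals
$$\ell_k=-\tfrac12\log(2\pi e\sigma^2)-\frac{R_k}{2\sigma^2},\qquad R_k=\|C^{1/2}(\hat w_k-w)\|^2 .$$

We write $\mathbb D$ for variance, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,c'$ denote positive absolute constants, which may change between occurrences.

**Definition 1.** *Put*
$$D(k)=\mathbb D\,\ell_k,\qquad M(k)=|\mathbb E\ell_{k+1}-\mathbb E\ell_k|.$$
*The same quantities computed conditionally on $w$ are denoted by $D_w(k)$ and $M_w(k)$.*

**Definition 2.** *For $\varepsilon>0$, the least **D-sufficient** size $m_D^*(\varepsilon)$ is the least $m^*\ge1$ such that $D(k)\le\varepsilon$ whenever $k\ge m^*$. The least **M-sufficient** size $m_M^*(\varepsilon)$ is defined in the same way from $M$.*

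These are population versions of the definitions in [1]. There the log-likelihood is summed over an available sample of size $m$, so for large $m$ the criteria correspond to $m^2D_w(k)$ and $mM_w(k)$. We also use the posterior mean in place of the maximum likelihood estimate, which is not unique when $X_k^\top X_k$ is singular. Maximum likelihood is discussed in Section 5.

The task is to compare the two criteria. Random and fixed parameters are treated separately, and all proofs are given in Appendix A.

## 3. PARAMETERS ARE DRAWN FROM THE PRIOR

### 3.1. Analysis for an arbitrary sample size

The variance is never smaller than the gain from one object. It exceeds that gain by at most a factor that depends only on the signal-to-noise ratio.

**Theorem 1.** *For every $k\ge1$,*
$$M(k)\le D(k)\le\bigl(1+c\kappa\log(2+\min\{k,\kappa\})\bigr)M(k).$$

With the same constant, put $\Lambda=1+c\kappa\log(2+\kappa)$.

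**Corollary 1.** *For every $\varepsilon>0$,*
$$m_M^*(\varepsilon)\le m_D^*(\varepsilon)\le m_M^*(\varepsilon/\Lambda)<\infty .$$

Neither the factor $\kappa$ nor the logarithm can be removed.

**Theorem 2.** *For every $k\ge1$ and $\kappa>0$ there is a finite-dimensional feature distribution for which*
$$D(k)\ge\bigl(1+c'\kappa\log(2+\min\{k,\kappa\})\bigr)M(k).$$

In terms of the squared error, Theorem 1 stays informative as the noise vanishes. The limit is a statement about random subspaces. For kernel features it concerns the trace error of the Nyström approximation.

**Corollary 2.** *Let $V_k$ be the mean squared distance from a new feature vector to the span of $x_1,\ldots,x_k$, given these $k$ vectors. Then*
$$\mathbb DV_k\le c\rho\log(2+k)\,(\mathbb EV_k-\mathbb EV_{k+1}).$$

### 3.2. Analysis for a growing sample size

The distribution in Theorem 2 depends on $k$. For a fixed distribution, compactness makes the two criteria asymptotically equal, with no further condition on the eigenvalues or eigenfunctions of the kernel.

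**Theorem 3.** *If the feature distribution has compact support, then $D(k)/M(k)\to1$ as $k\to\infty$. For a bounded noncompact support this may fail.*

A continuous kernel on a compact metric space has a continuous feature map. Theorem 3 therefore applies to such a kernel under every input distribution.

## 4. PARAMETERS ARE FIXED

When one dataset is resampled, the true parameters do not change. The next theorem shows how much of the relation survives conditioning on them.

**Theorem 4.**

*(a) For each $k\ge1$ and $\eta\in(0,1)$, the inequality $D_w(k)\le c\Lambda\eta^{-3}M_w(k)$ holds with prior probability at least $1-\eta$.*

*(b) If $C$ has finite rank $n$, then for every $w$*
$$M_w(k)\sim\frac n{2k^2},\qquad\frac{D_w(k)}{M_w(k)}=1+O(1/k).$$

*(c) If $C$ has infinite rank and the feature distribution has compact support, then $D_w(k)/M_w(k)-\theta_k\to0$ in prior probability, where*
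$$\theta_k=1-\frac{\|\mathbb E\,\Sigma_kC\Sigma_k\|_F^2}{\mathbb E\operatorname{tr}[(C\Sigma_k)^2]}\in[0,1].$$

The subtracted term is asymptotically the share of the variance explained by $w$ alone. Resampling cannot detect that share.

## 5. COMPUTATIONAL EXAMPLE

Consider the maximum likelihood estimate, assuming that $X_k^\top X_k$ is almost surely invertible and $\mathbb ER_k<\infty$. Its error given $X_k$ is centered normal with covariance $\sigma^2(X_k^\top X_k)^{-1}$. The derivation of identity (4) below applies to this covariance without change. Hence $M_w(k)\le D_w(k)$ for every $w$.

For centered normal features in $\mathbb R^n$, both sides have closed forms. Here $R_k/\sigma^2$ is a ratio of independent $\chi^2_n$ and $\chi^2_{k-n+1}$ variables [14]. For $k>n+3$ this gives
$$M_w(k)=\frac{n}{2(k-n)(k-n-1)},\qquad \frac{D_w(k)}{M_w(k)}=\frac{(k-1)(k-n)}{(k-n-1)(k-n-3)} .$$
The table evaluates this formula for $n=20$, the dimension of the synthetic data in [1].

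| $k$ | 50 | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|---|
| $D_w(k)/M_w(k)$ | 1.88 | 1.30 | 1.13 | 1.05 | 1.02 |

At $k=n+3$ the gain is finite and the variance is infinite. Thus, for this unregularized estimate, no upper bound on the ratio holds for all $k$.

## 6. CONCLUSION

In Gaussian Bayesian regression, D-sufficiency and M-sufficiency are equivalent up to a dimension-free change of threshold. The worst-case ratio of the two criteria is found up to an absolute constant, and on compact feature sets the ratio tends to one. For fixed parameters, the upper bound holds with high prior probability, and asymptotic equality holds in finite dimension. In the normalization of [1], this equality corresponds to the choice of thresholds $\varepsilon_D=m\varepsilon_M$. The results assume a correctly specified model and do not cover logistic regression.

## Appendix A: Proofs of theorems

Multiplying $x$, $y$ and $\sigma$ by the same number shifts $\ell_k$ by a constant. We therefore put $s=\sigma^2$ and assume $\rho+s=1$, so that $1/s=1+\kappa$. Define
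$$H_k=C^{1/2}\Sigma_kC^{1/2},\qquad U_k=\operatorname{tr}H_k,\qquad Q_k=\Sigma_kC\Sigma_k .$$
The index $k$ is omitted from $X,\Sigma,H,Q$ when no confusion can arise. Put
$$v=x_{k+1}^\top\Sigma x_{k+1},\qquad g=\frac{\Sigma x_{k+1}}{\sqrt{s+v}},\qquad z=C^{1/2}g,$$
$$\delta=\|z\|^2,\qquad\Delta=\mathbb E\delta,\qquad T=\mathbb E\operatorname{tr}H^2>0 .$$

The Sherman–Morrison formula gives
$$\Sigma_{k+1}=\Sigma-gg^\top,\qquad H_{k+1}=H-zz^\top,\qquad U_k-U_{k+1}=\delta.\tag{1}$$
In particular $\delta\le\|H\|\le\rho$. Also $0\le v\le\rho$. Averaging over $x_{k+1}$, we obtain
$$\mathbb E[(s+v)gg^\top\mid X]=Q,\qquad\mathbb E[(s+v)zz^\top\mid X]=H^2,\tag{2}$$
and consequently
$$T=s\Delta+\mathbb E[v\delta],\qquad s\Delta\le T\le\Delta.\tag{3}$$

Given $X$, the vector $C^{1/2}(\hat w_k-w)$ has distribution $\mathcal N(0,H)$. So $R_k$ has conditional mean $U_k$ and conditional variance $2\operatorname{tr}H^2$. It follows that
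$$M(k)=\frac{\Delta}{2s},\qquad D(k)=\frac{2T+\mathbb DU_k}{4s^2},\qquad\frac{D(k)}{M(k)}=1+\frac{2\mathbb E[v\delta]+\mathbb DU_k}{2s\Delta}.\tag{4}$$
The main work is to compare $\mathbb DU_k$ with $\Delta$.

**Lemma 1.** *Let $f=f(x_1,\ldots,x_k)$ and $f_+=f_+(x_1,\ldots,x_{k+1})$ be bounded symmetric functions with $0\le f_+\le f$. Then*
$$\mathbb Df\le k\,\mathbb E(f-f_+)^2.$$
*If $\mathbb P(f_+>0)\le e^{-\alpha}$, then also*
$$\alpha\,\mathbb Ef_+^2\le2(k+1)\,\mathbb E(f-f_+)^2 .$$

*Proof (Lemma 1).* Let $f'=f(x_2,\ldots,x_{k+1})$. The Efron–Stein inequality [15, Theorem 3.1] and symmetry give $\mathbb Df\le\frac k2\mathbb E(f-f')^2$. The variables $f-f_+$ and $f'-f_+$ are nonnegative and identically distributed. Hence $\mathbb E(f-f')^2\le2\mathbb E(f-f_+)^2$.

For the second claim, write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. If $F>0$, and each $F_i>0$ does not depend on the $i$th argument, then [15, Theorem 6.6]
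$$\operatorname{Ent}F\le\sum_i\mathbb E\bigl[F\log(F/F_i)-F+F_i\bigr].$$
Take $F=f_+^2$, and let $F_i$ be $f^2$ evaluated on the sample without $x_i$. Zeros are handled by adding a constant to both $f$ and $f_+$ and letting it tend to zero.

On $[0,1]$ we have $a^2\log a^2-a^2+1\le2(1-a)^2$. Indeed, the right side minus the left side vanishes at $a=1$ and has derivative $-4(1-a+a\log a)\le0$. Therefore $\operatorname{Ent}f_+^2\le2(k+1)\mathbb E(f-f_+)^2$. Jensen's inequality on the event $\{f_+>0\}$ gives $\operatorname{Ent}f_+^2\ge\alpha\,\mathbb Ef_+^2$. □

By the Cauchy–Schwarz inequality,
$$\delta^2=(g^\top Cg)^2\le(g^\top\Sigma^{-1}g)(g^\top C\Sigma Cg)=\frac v{s+v}\,z^\top Hz .$$
Lemma 1 now yields
$$\mathbb DU_k\le k\,\mathbb E\delta^2\le\beta,\qquad\text{where }\ \beta=k\,\mathbb E\Bigl[\frac v{s+v}\,z^\top Hz\Bigr].\tag{5}$$

Let $\lambda_j$ and $\mu_j$ be the eigenvalues of $C$ and $H$ in decreasing order. Put
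$$d=\#\{j:k\lambda_j>1\}\le k,\qquad N(t)=\#\{j:k\mu_j>t\}.$$

**Lemma 2.** *If $t\ge256$, then $\mathbb EN(t)\le d\,e^{-t/256}$.*

*Proof (Lemma 2).* First let the dimension be finite. The matrices $H$ and $\Sigma^{1/2}C\Sigma^{1/2}$ have the same nonzero eigenvalues. Hence all nonzero $u$ in some subspace of dimension $N(t)$ satisfy
$$ku^\top Cu>t\,u^\top\Sigma^{-1}u\ge t\|u\|^2+t\|Xu\|^2 .$$
For these vectors,
$$u^\top(kC-X^\top X)u>(1-1/t)\,ku^\top Cu\ge\tfrac38\,u^\top(kC+tI)u .$$

Put $B=(kC+tI)^{-1/2}$ and $Y=B(kC-X^\top X)B$. Let $P$ be the spectral projector of $kC$ for the eigenvalues at most one. Then $PYP\preceq I/8$, so $Z=Y-PYP$ has at least $N(t)$ eigenvalues above $1/4$.

Write $Z=\sum_{i\le k}Z_i$, where
$$Z_i=\mathbb EW_i-W_i,\qquad W_i=b_ib_i^\top-Pb_ib_i^\top P,\qquad b_i=Bx_i .$$
Since $\|b_i\|^2\le1/t$, we have $\|Z_i\|\le2/t$ and
$$W_i^2\preceq\frac2t\bigl(b_ib_i^\top+Pb_ib_i^\top P\bigr),\qquad\operatorname{tr}W_i^2=\|b_i\|^4-\|Pb_i\|^4\le\frac2t\|(I-P)b_i\|^2 .$$
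Moreover, $k\,\mathbb Eb_ib_i^\top\preceq I$, and $I-P$ has rank $d$. Thus $V=\sum_i\mathbb EZ_i^2$ satisfies $\|V\|\le4/t$ and $\operatorname{tr}V\le2d/t$.

Take $\zeta=t/32$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\log\mathbb Ee^{\zeta Z_i}\preceq\zeta^2\mathbb EZ_i^2$. For independent symmetric matrices, [11, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}e^{\zeta Z}\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{\zeta Z_i}.$$
Put $\varphi(a)=e^a-a-1\ge0$. Since $\mathbb EZ=0$ and the exponential is convex,
$$\varphi(t/128)\,\mathbb EN(t)\le\mathbb E\operatorname{tr}\varphi(\zeta Z)\le\operatorname{tr}(e^{\zeta^2V}-I)\le\frac t4\,e^{4\zeta^2/t}\operatorname{tr}V\le\frac d2\,e^{t/256}.$$
The claim follows because $\varphi(a)\ge e^a/2$ for $a\ge2$.

In infinite dimension, project the features onto an increasing number of leading eigenvectors of $C$. The corresponding operators $H$ converge in norm almost surely, and Fatou's lemma applies. □

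**Lemma 3.** *We have $T\ge s^2d/(4k^2)$ and*
$$k\,\mathbb E\operatorname{tr}H^3\le c\log(2+\kappa)\,T,\qquad k\,\mathbb E\,z^\top Hz\le c\log(2+\kappa)\,\Delta .$$

*Proof (Lemma 3).* Let $e_j$ be orthonormal eigenvectors of $C$. If $k\lambda_j>1$, the inequality $e_j^\top\Sigma e_j\ge1/(e_j^\top\Sigma^{-1}e_j)$ and Jensen's inequality give
$$\mathbb E\,e_j^\top He_j\ge\frac{\lambda_j}{1+k\lambda_j/s}\ge\frac s{2k}.$$
Summing the squares proves the first claim.

Put $L=1536\log(e/s)\le c\log(2+\kappa)$. Let $\Pi$ be the spectral projector of $H$ for the eigenvalues above $L/k$. By Lemma 2,
$$k^3\,\mathbb E\operatorname{tr}(H^3\Pi)\le\sum_{i\ge0}(L+i+1)^3\,\mathbb EN(L+i)\le c\,d\,e^{-L/512}\le c\,d\,s^3 .$$
Together with the first claim, this gives $k\,\mathbb E\operatorname{tr}(H^3\Pi)\le csT$. Therefore $k\,\mathbb E\operatorname{tr}H^3\le(L+c)T$. By (2) and (3),
$$k\,\mathbb E\,z^\top Hz\le L\Delta+\frac ks\,\mathbb E\operatorname{tr}(H^3\Pi)\le(L+c)\Delta.\qquad\square$$

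*Proof (Theorem 1).* The lower bound follows from (4). Since $\mathbb E[v\delta]\le\rho\Delta$, the upper bound reduces to
$$\mathbb DU_k\le c\rho\log(2+\min\{k,\kappa\})\,\Delta.\tag{6}$$
If $\kappa\le k$, this follows from (5) and Lemma 3, because $v/(s+v)\le\rho$.

Let $\kappa>k$, so that $\rho>1/2$. We split the spectrum into layers. Put $L=512\log(2+k)$, $\tau_0=0$, and $\tau_j=2^{j-1}L/k$ for $j\ge1$. Let $J\ge0$ be the least integer with $\tau_{J+1}\ge1$. Then $J\le\log_2(2+k)$. For $0\le j\le J$ define
$$F_j=\sum_i\operatorname{length}\bigl([0,\mu_i]\cap[\tau_j,\tau_{j+1}]\bigr).$$
Define $F_j^+$ with the same thresholds from the eigenvalues $\mu_i^+$ of $H_{k+1}$, and put $\delta_j=F_j-F_j^+$.

By (1), the eigenvalues interlace: $\mu_{i+1}\le\mu_i^+\le\mu_i$. So the intervals $(\mu_i^+,\mu_i)$ are disjoint, and
$$0\le\delta_j\le\tau_{j+1}-\tau_j,\qquad\sum_j\delta_j=\delta,\qquad\sum_jF_j=U_k .$$
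For the lowest layer, Lemma 1 gives $\mathbb DF_0\le k\,\mathbb E\delta_0^2\le L\Delta$.

For $j\ge1$ put $t=k\tau_j\ge L$. Then $\delta_j\le t/k$, and by Lemma 2
$$\mathbb P(F_j^+>0)\le\mathbb P(F_j>0)\le ke^{-t/256}\le e^{-t/512}.$$
The second part of Lemma 1 gives
$$\frac t{512}\,\mathbb E(F_j^+)^2\le2(k+1)\,\mathbb E\delta_j^2\le4t\,\mathbb E\delta_j .$$
The level $t$ cancels, leaving $\mathbb E(F_j^+)^2\le2048\,\mathbb E\delta_j$.

Finally, $U_k=F_0+\sum_{j\ge1}F_j^++\sum_{j\ge1}\delta_j$. By the Cauchy–Schwarz inequality,
$$\mathbb DU_k\le3\Bigl(\mathbb DF_0+J\sum_{j\ge1}\mathbb E(F_j^+)^2+\mathbb E\delta^2\Bigr)\le3(L+2048J+1)\Delta .$$
This proves (6). □

*Proof (Corollaries 1 and 2).* Theorem 1 gives $M\le D\le\Lambda M$. By (1) and (4), $\sum_kM(k)\le\kappa/2$, so $M(k)\to0$. This proves Corollary 1.

Inequality (6) is homogeneous, so it holds without the normalization $\rho+s=1$. Fix the feature distribution and let $\sigma\to0$. Then $\Sigma_k$ tends to the projector onto the orthogonal complement of $x_1,\ldots,x_k$, and $U_k\to V_k$. Bounded convergence gives Corollary 2. □

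*Proof (Theorem 2).* First take features uniform on $\sqrt\rho\,e_1,\ldots,\sqrt\rho\,e_{2k}$, where $e_j$ are the standard basis vectors. Then $\delta=v^2/(2k(s+v))$ is increasing in $v$, and $v$ takes its largest value $\rho$ with probability at least $1/2$. Hence $\mathbb E[v\delta]\ge\rho\Delta/2$, and (4) gives $D(k)/M(k)\ge1+\kappa/2$. This settles the case where $\min\{k,\kappa\}$ is below an absolute constant.

In the remaining case put
$$r=\lfloor\min\{k,\kappa\}^{1/5}\rfloor,\qquad a=\lceil10r/\log r\rceil,\qquad\omega=r^{-1/10},\qquad h=\lceil10a\omega\rceil .$$
Asymptotic notation refers to $r\to\infty$ and is uniform in $k$ and $\kappa$. Note that
$$h=o(r),\qquad r/h^2=o(\omega),\qquad\Bigl(1-\frac1{2a}\Bigr)^{2r\pm h}=(1+o(1))\,\omega.\tag{7}$$
We use the following inverse Wishart identity [14]. If $G$ is a $p\times p'$ or $p'\times p$ standard normal matrix with $p'\ge p+2$, then its pseudoinverse satisfies
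$$\mathbb E\|G^+\|_F^2=p/(p'-p-1).\tag{8}$$

Define a base distribution in the unit ball of $\mathbb R^{a}\times\mathbb R^r$. With probability $1/2$, the vector is uniform on $e_1,\ldots,e_a$. Otherwise it is a *Gaussian object* $(\gamma'/\sqrt r,\gamma'')/\|\gamma\|$, where $\gamma=(\gamma',\gamma'')$ is standard normal. Gaussian objects leave the missing basis directions poorly determined until there are about $r$ of them, and then reveal these directions quickly.

Let $C_0$ be the second moment matrix of the base distribution. For a matrix $A$ of $i$ independent base vectors, put
$$\Sigma_A=(I+\kappa A^\top A)^{-1},\qquad\psi(i)=\mathbb E\operatorname{tr}(C_0\Sigma_A).$$
The function $\psi$ is nonincreasing and takes values in $[0,1]$. Let $b$ be the number of Gaussian objects in $A$. In Steps 1 and 2, identity (8) is applied conditionally on the types of the objects and on the basis vectors drawn.

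*Step 1: $i=2r-h$.* By Chebyshev's inequality and (7), $b\le r-2$ outside an event of probability $o(\omega)$. Suppose that $b\le r-2$ and that $e_j$ was not drawn. Let $G$ be the $b\times r$ matrix with rows $\gamma''$, and let $\gamma^{(j)}\in\mathbb R^b$ collect the $j$th coordinates of the vectors $\gamma'$.

The vector $u=(e_j,-G^+\gamma^{(j)}/\sqrt r)$ satisfies $Au=0$. Hence $\Sigma_A\succeq uu^\top/\|u\|^2$ and $e_j^\top\Sigma_Ae_j\ge\|u\|^{-2}$. By (8), the conditional mean of $\|u\|^2$ is at most $2$, so that of $e_j^\top\Sigma_Ae_j$ is at least $1/2$. Since $C_0\succeq\frac1{2a}\sum_{j\le a}e_je_j^\top$, we get from (7)
$$\psi(2r-h)\ge(1/4-o(1))\,\omega .$$

*Step 2: $i=2r+h$.* Let $a'$ be the number of the vectors $e_1,\ldots,e_a$ that were not drawn. Its mean is at most $(1+o(1))h/10$, and its variance is at most $i/2$ by the Efron–Stein inequality. Outside an event of probability $o(\omega)$, we therefore have $a'\le h/5$ and $b\ge r+h/4$. In that case $p=r+a'$ satisfies $p+2\le b$.

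Let $\Gamma$ have as rows the vectors $\gamma$ of the first $p+2$ Gaussian objects. Delete the columns that correspond to the drawn basis vectors, and call the resulting $(p+2)\times p$ matrix $G$.

Suppose $\|Au\|\le1$. Then the part of $u$ on the deleted coordinates has norm at most one. Let $\tilde u$ be $u$ with its first $a$ coordinates divided by $\sqrt r$. Then $\|\Gamma\tilde u\|\le\|\Gamma\|_F$, so $G$ maps the undeleted part of $\tilde u$ to a vector of norm at most $2\|\Gamma\|_F$. Consequently
$$\|(A^\top A)^{-1}\|^{1/2}=\sup_{\|Au\|\le1}\|u\|\le1+2\sqrt r\,\|G^+\|_F\|\Gamma\|_F .$$
By (8) and the Cauchy–Schwarz inequality, the right side has conditional mean $O(r^2)$. Also
$$\operatorname{tr}(C_0\Sigma_A)\le\|\Sigma_A\|^{1/2}\le\kappa^{-1/2}\|(A^\top A)^{-1}\|^{1/2},$$
and $\kappa\ge r^5$. Hence $\psi(2r+h)=o(\omega)$.

*Step 3: passing to the variance.* Let a feature vector be $\sqrt\rho$ times a base vector with probability $q$, and zero otherwise. Then $C=q\rho C_0$. Let $\nu\sim\operatorname{Bin}(k+1,q)$ count the nonzero vectors among the first $k+1$, and put $\Phi(q)=\mathbb E\psi(\nu)$.

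Take $q_\pm=(2r\pm2h)/(k+1)\le1/2$. Steps 1 and 2 and Chebyshev's inequality give $\Phi(q_-)-\Phi(q_+)\ge\omega/5$. By the mean value theorem, we can fix $q\in[q_-,q_+]$ with
$$q|\Phi'(q)|\ge\frac\omega5\cdot\frac{r-h}{2h}\ge c'\log r .$$

Differentiating the binomial probabilities gives, with $\nu'\sim\operatorname{Bin}(k,q)$,
$$\Phi'(q)=(k+1)\,\mathbb E[\psi(\nu'+1)-\psi(\nu')]=\frac{\operatorname{Cov}(\psi(\nu),\nu)}{q(1-q)} .$$
The first expression shows that $\Delta=\rho q^2|\Phi'(q)|/(k+1)$. Since $\mathbb E[U_{k+1}\mid\nu]=q\rho\,\psi(\nu)$, the second shows that
$$\mathbb DU_{k+1}\ge\frac{\operatorname{Cov}(U_{k+1},\nu)^2}{\mathbb D\nu}=\rho\,q(1-q)|\Phi'(q)|\,\Delta\ge c'\rho\,\Delta\log r .$$
By (1), $\mathbb DU_{k+1}\le2\mathbb DU_k+2\rho\Delta$. Thus $\mathbb DU_k\ge c'\rho\,\Delta\log r$ for large $r$, and (4) completes the proof. □

*Proof (Theorem 3).* Fix $\eta>0$. Choose $\epsilon>0$ and an integer $l$ with $4\epsilon^2+1/l\le\eta$. Cover the support by finitely many open balls of radius $\epsilon$ centered in it. Each ball has positive probability. So, outside an event of probability exponentially small in $k$, each contains at least $l$ of the vectors $x_1,\ldots,x_k$.

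In the formula
$$v=\min_{u\in\mathbb R^k}\bigl(\|x_{k+1}-X^\top u\|^2+s\|u\|^2\bigr),$$
put weight $1/l$ on $l$ vectors from a ball containing $x_{k+1}$. This shows that $\mathbb P(v>\eta)$ is exponentially small. By Lemma 3,
$$\mathbb E[v\delta]\le\eta\Delta+\mathbb P(v>\eta),\qquad\beta\le\frac{c\eta}s\log(2+\kappa)\,\Delta+k\,\mathbb P(v>\eta).$$
The same lemma gives $\Delta\ge s^2/(4k^2)$ for large $k$. Since $\eta$ is arbitrary,
$$\mathbb E[v\delta]+\beta=o(\Delta).\tag{9}$$
Now (3), (4) and (5) give $D(k)\sim M(k)\sim T/(2s^2)$.

For the last claim, take $x=\sqrt\rho\,e_j$ with probability $p_j\propto j^{-2}$. Then
$$\mathbb E[v\delta]\ge\rho^3\sum_jp_j^2(1-p_j)^k\ge c'\rho^3k^{-3/2}.$$
With $\nu_j\sim\operatorname{Bin}(k,p_j)$, we also have
$$s\Delta\le T\le\sum_jp_j^2\,\mathbb E(1+\nu_j)^{-2}\le\sum_j\min\{p_j^2,2/k^2\}\le ck^{-3/2}.$$
By (4), the ratio $D(k)/M(k)$ stays bounded away from one. □

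*Proof (Theorem 4).* For a symmetric trace class operator $A$, put $\chi(A)=w^\top Aw-\operatorname{tr}A$. Under the prior it has mean zero and variance $2\|A\|_F^2$.

Given $X$ and $w$, the error $w-\hat w_k$ is normal with mean $\Sigma w$ and covariance $\Omega=\Sigma-\Sigma^2$. Thus $\mathbb E[R_k\mid X,w]=U_k+\chi(Q)$. With $K=\Sigma C\Omega C\Sigma$, we obtain
$$2sM_w(k)=\bigl|\Delta+\chi(\mathbb E[Q_k-Q_{k+1}])\bigr|,\tag{10}$$
$$4s^2D_w(k)=2\,\mathbb E\operatorname{tr}[(C\Omega)^2]+4w^\top(\mathbb EK)w+\mathbb D(U_k+\chi(Q)\mid w).\tag{11}$$
By (1),
$$Q_k-Q_{k+1}=gg^\top C\Sigma+\Sigma_{k+1}Cgg^\top=gg^\top C\Sigma+\Sigma Cgg^\top-\delta gg^\top.\tag{12}$$

(a) Since $\mathbb ED_w(k)\le D(k)$, we have $D_w(k)\le2\Lambda M(k)/\eta$ with probability at least $1-\eta/2$.

By the Carbery–Wright inequality [16], a nonzero polynomial $p$ of degree at most two in standard normal variables satisfies $\mathbb P(|p|<\alpha\,\mathbb E|p|)\le c\sqrt\alpha$. The constant does not depend on the dimension, so the inequality passes to $L^2$ limits. Apply it to (10), noting that $\mathbb EM_w(k)\ge M(k)$. It gives $M_w(k)\ge c'\eta^2M(k)$ with probability at least $1-\eta/2$.

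(b) Restrict the model to the range of $C$. Then $\|\Sigma\|\le\|H\|/\lambda_n$, and Lemma 2 gives $\mathbb E\|\Sigma\|^p=O(k^{-p})$ for every $p\ge1$. By the law of large numbers, $kH\to sI$ almost surely. Hence $k^2T\to ns^2$.

We have $v\le\|\Sigma\|$. The quantities $\delta$, $\|Q\|$ and $\|\Sigma-\Omega\|$ are $O(\|\Sigma\|^2)$, while $\|K\|$ and $\|Q_k-Q_{k+1}\|$ are $O(\|\Sigma\|^3)$. By (3) and (5), $s\Delta=T+O(k^{-3})$ and $\mathbb DU_k=O(k^{-3})$. Now (10) and (11) show that $M_w(k)$ and $D_w(k)$ both equal $T/(2s^2)+O(k^{-3})$.

(c) Since the rank is infinite, $d\to\infty$, and Lemma 3 gives $k^2T\to\infty$. Put $S=\|H\|\,\|H\|_F$. By Hölder's inequality and Lemma 3,
$$\mathbb ES\le(\mathbb E\operatorname{tr}H^3)^{1/3}\,T^{1/2}=O\bigl(T(k^2T)^{-1/6}\bigr)=o(T).$$
The inequalities $\Sigma^2\preceq\Sigma$ and $0\preceq\Omega\preceq\Sigma$ imply
$$\|Q\|=\|C^{1/2}\Sigma\|^2\le\|H\|,\qquad\|Q\|_F\le\|H\|_F,\qquad\|K\|_F\le S .$$
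In particular $\theta_k\in[0,1]$.

By (2), the operator $G=\mathbb E[gg^\top\mid X]$ satisfies $G\preceq Q/s$. Therefore
$$\|GC\Sigma\|_F\le\|G^{1/2}\|\,\|G^{1/2}C^{1/2}\|_F\,\|C^{1/2}\Sigma\|\le S/s .$$
Also $0\preceq\mathbb E[\delta gg^\top\mid X]\preceq\|H\|Q/s$. The second expression in (12) now gives $\|\mathbb E[Q_k-Q_{k+1}]\|_F\le3\,\mathbb ES/s=o(T)$. By (10), $M_w(k)/M(k)\to1$ in probability.

Next, $\|g\|^2\le v/(s+v)$, and both $\Sigma^2$ and $\Sigma_{k+1}^2$ are at most $\Sigma$. The first expression in (12) therefore gives
$$\|Q_k-Q_{k+1}\|_F^2\le\frac{4v}{s+v}\,z^\top Hz .$$
Apply the Efron–Stein inequality to each entry of $Q$, comparing both samples with their union as in Lemma 1. This yields
$$\mathbb E\|Q-\mathbb EQ\|_F^2\le2k\,\mathbb E\|Q_k-Q_{k+1}\|_F^2\le8\beta .$$

The last term of (11) is nonnegative, and by (5) and (9) its prior mean is
$$\mathbb DU_k+2\,\mathbb E\|Q-\mathbb EQ\|_F^2\le17\beta=o(T).$$
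The middle term has standard deviation $4\sqrt2\,\|\mathbb EK\|_F=o(T)$, and the first term is constant. Thus $(D_w(k)-\mathbb ED_w(k))/T\to0$ in probability. By the law of total variance,
$$\mathbb ED_w(k)=D(k)-\frac{\|\mathbb EQ\|_F^2}{2s^2}.$$
Dividing by $M_w(k)$ and using $D(k)\sim M(k)\sim T/(2s^2)$ completes the proof. □
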